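# Certifying Policy Transparency from Base-Game Samples: An Exponential Lower Bound and Its Smoothed Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

Nguyen et al. (2026) certify the equilibria of a two-player Policy Transparency Game at a cost governed by four wedge gaps. Their learner observes payoffs of the already solved second stage. We ask how much of this guarantee survives when it observes only noisy payoffs of the $m\times m$ base game.

We construct games with unique Stage-2 equilibria in which identifying the transparency equilibrium takes $2^{\Omega(m)}$ samples. The bound persists when every nonzero payoff is multiplied by an independent random factor in $[1-\rho,1+\rho]$, for any $\rho$ between $1/m$ and a small constant. The wedge gaps are $\Omega(1/(\rho m))$, and the order of the exponent is optimal.

If every payoff, including the zeros, instead receives Gaussian noise of at least inverse-polynomial size, then polynomially many samples certify all selection-robust equilibria with inverse-polynomial margin, with high probability. This rests on an isolation theorem for general bimatrix games: after such smoothing, with high probability, well-supported equilibria of inverse-polynomial accuracy have nearly the same best and worst payoffs as exact equilibria. Our upper bounds concern samples, not running time.

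## 1 Introduction

In a Policy Transparency Game (PTG), each player decides whether to commit publicly to a mixed action before a base game is played. Nguyen et al. (2026) reduce this decision to three payoffs per player: her simultaneous payoff, her payoff as leader, and her payoff as follower. Their algorithm WEDGE-CERTIFY learns the signs of the differences, called wedges, from an oracle that returns noisy Stage-2 equilibrium payoffs.

Consider a firm deciding whether to publish its pricing policy. It can simulate any pair of prices, but it has no oracle for the equilibrium that would follow publication. It must infer that equilibrium from estimated payoffs.

In the worst case this is impossible for a simple reason: a nearly indifferent follower makes the leader's value discontinuous. Such examples need finely tuned payoffs, and a small random perturbation removes them. We therefore ask whether large wedge gaps make *randomly perturbed* games easy to certify.

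The answer depends on whether the perturbation preserves zeros. If it does, the cost can be exponential in the number of actions. If it reaches every entry, the cost is polynomial.

### 1.1 Related Work

**Learning Equilibria from Samples.** Bai et al. (2021) prove the worst-case impossibility just described. Bollini et al. (2026) give a regret lower bound for Bayesian Stackelberg games that is exponential in the bit length of the payoffs. Our hard instances need no fine tuning. Empirical game theory gives guarantees for approximate equilibria (Areyan Viqueira et al., 2020), and Li and Huang (2026) study certificates of approximate equilibrium. Wedges are defined through exact equilibria, which can be far from approximate ones (Etessami and Yannakakis, 2010).

**Smoothed Analysis.** Additive and zero-preserving perturbations both go back to Spielman and Teng (2004). Christ and Yannakakis (2023) prove running-time lower bounds for policy iteration that survive structure-preserving perturbations. Computing a Nash equilibrium remains hard under additive smoothing (Chen et al., 2009; Boodaghians et al., 2020).

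The closest positive result we know is that smoothed *zero-sum* games are polynomially well conditioned (Anagnostides and Sandholm, 2024). General-sum games can have exponentially many isolated equilibria. We know of no earlier polynomial stability bound for their extreme payoffs.

**Techniques.** The lower bound combines imitation games (McLennan and Tourky, 2010), the encoding of piecewise-linear circuits by complementarity (Mehta, 2018), iterated sawtooth maps (Telgarsky, 2016), and the variation inequality of Lasota and Yorke (1973). The polynomial upper bound is in the spirit of the isolation lemmas of Mulmuley et al. (1987) and Beier and Vöcking (2006). Those lemmas treat fixed sets of discrete solutions, whereas equilibria solve random equations and move with the perturbation.

### 1.2 Contributions

First, we prove an exponential lower bound under zero-preserving perturbations (Theorem 1). It holds even if the learner is told every payoff but one. For $\rho=1/m$, WEDGE-CERTIFY solves the same instances with a number of Stage-2 observations independent of $m$.

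Second, we show that $2^{O(m)}$ samples suffice whenever the unknown payoffs are independent with bounded densities (Theorem 2). The exponent in Theorem 1 therefore has the right order.

Third, we show that the lower bound cannot extend to additive Gaussian smoothing. We prove an isolation theorem for Nash payoffs (Theorem 3) and derive a certifier with polynomial sample complexity (Theorem 4).

### 1.3 Paper Organization

Section 2 fixes the model. Section 3 gives the exponential bounds, Section 4 treats additive smoothing, and Section 5 discusses scope. Appendix A contains the full proofs.

## 2 Model and Preliminaries

### 2.1 Transparency Games

A base game $G=(A,B)$ consists of two $m\times m$ payoff matrices, with $m\ge2$. Distances between games are entrywise maximum distances. We write $\Delta$ for the set of mixed actions and $z_+=\max\{z,0\}$.

In Stage 1, player $i$ chooses $t_i=1$ (transparent) or $t_i=0$ (opaque). At $(0,0)$ and $(1,1)$, Stage 2 is a Nash equilibrium of $G$, with payoffs $N_i$. At the other profiles it is an optimistic strong Stackelberg equilibrium (SSE) led by the transparent player. An SSE maximizes the leader's payoff over *feasible outcomes*, which are pairs of a mixed commitment and a pure best response to it.

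Player $i$ receives $L_i$ as leader and $F_i$ as follower. Her wedges are $\ell_i=L_i-N_i$ and $f_i=F_i-N_i$.

**Definition 1 (Payoff Intervals and Margin).** *Let $\mathcal I_i^G(t)=[\underline U_i(t),\overline U_i(t)]$ be the smallest interval containing player $i$'s payoffs in all Stage-2 equilibria at $t$. The margin of $t$ is*
$$\mu_G(t)=\min_i\big(\underline U_i(t)-\overline U_i(1-t_i,t_{-i})\big).$$

A profile is *selection-robust* if it is a Stage-1 equilibrium under every admissible selection. This holds exactly when $\mu_G(t)\ge0$ (Nguyen et al., 2026, Theorem 2).

### 2.2 Standing Assumptions

The first two assumptions hold throughout. The last two are alternative perturbation models.

**Assumption 1 (SA1: Selection).** *An admissible selection chooses one Nash equilibrium for both simultaneous profiles and one SSE for each asymmetric profile.*

**Assumption 2 (SA2: Base-game feedback).** *The learner adaptively samples action pairs. Each sample returns both payoffs with independent $\mathcal N(0,\sigma^2)$ errors.*

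**Assumption 3 (SA3: Relative smoothing).** *Each entry of a fixed center $\bar G$, with entries in $[-4,4]$, is multiplied by an independent uniform factor in $[1-\rho,1+\rho]$.*

**Assumption 4 (SA4: Additive smoothing).** *Each entry of a fixed center $\bar G$, with entries in $[-4,4]$, receives independent $\mathcal N(0,\rho^2)$ noise, where $0<\rho\le1$.*

## 3 The Exponential Cost of Base-Game Feedback

**Theorem 1 (Exponential Lower Bound).** *There is an absolute constant $\rho_0>0$ with the following property. For every $n\ge1$ and $0<\rho\le\rho_0$, there is a center with $m=25n+6$ actions per player, nonzero entries of magnitude $\Omega(1/m)$, and one distinguished entry. Fix arbitrary factors in $[1-\rho,1+\rho]$ for all other entries, and draw the distinguished factor uniformly from that interval. Then:*

1. *Almost surely, the game has a unique Nash equilibrium, a unique SSE for each leader, and a unique Stage-1 equilibrium. All four wedges have magnitude at least $1/(10+30\rho m)$.*
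2. *A learner that knows the center and all the other factors, and takes at most $T$ samples, outputs the Stage-1 equilibrium with probability at most*
$$0.63+10^{-n}\Big(\frac2\rho+\frac{\sqrt T}{\sigma}\Big).$$

*In particular, under (SA3) with $1/m\le\rho\le\rho_0$ and $m$ large, success probability $2/3$ requires $T\ge\sigma^22^{\Omega(m)}$.*

*Proof Sketch.* A triangular payoff matrix makes the unique Nash equilibrium evaluate $n$ expanding sawtooth maps in sequence. Relative perturbations change these maps but preserve both triangularity and expansion. The last value determines whether $N_2$ is high or low. Three extra actions place $F_2$ between the two levels. Each map contracts the variation of the learner's posterior density, up to an additive constant, so the last value remains unpredictable. See Appendix A.1. □

The only uncertain sign is that of $f_2$, and the uncertainty comes from the simultaneous payoff $N_2$. On these instances WEDGE-CERTIFY needs just $\widetilde O(\sigma^2(1+\rho m)^2)$ Stage-2 observations.

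**Theorem 2 (Matching Upper Bound).** *Suppose some entries of $G$ are fixed and known, and the others are independent with densities at most $\phi$. Then $2^{O(m)}(1+\sigma^2\phi^2/\delta^2)$ samples suffice to output the set of selection-robust pure profiles with probability at least $1-\delta$, over the game and the samples.*

*Proof Sketch.* As one payoff varies, the answer changes at most $2^{O(m)}$ times. Replace the true entries by their estimates one at a time. See Appendix A.2. □

The instances of Theorem 1 have $\phi=O(m/\rho)$. For fixed $\sigma$ and $1/m\le\rho\le\rho_0$, their sample complexity is therefore $2^{\Theta(m)}$.

## 4 Certification under Additive Smoothing

### 4.1 Isolation of Nash Payoffs

A sound certificate must account for the equilibria of every game consistent with the data. A union bound over supports would lose an exponential factor. The next theorem avoids that loss.

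**Theorem 3 (Nash Isolation).** *Assume (SA4). Fix $R\ge1$, $0<\varepsilon\le1$, and sets $H_1,H_2$, each a closed half-line or $\mathbb R$. The probability that the following three statements all hold is $O(Rm^5\varepsilon^{1/3}/\rho)$:*

- *$\|G\|_\infty\le R$;*
- *some game within distance $\varepsilon$ of $G$ has a Nash equilibrium with payoffs in $H_1\times H_2$;*
- *$G$ has no such equilibrium.*

*Proof Sketch.* We make the indifference equations exact one at a time. When one equation is dropped, each approximate solution lies on a segment of candidates. We sort all such segments into polynomially many classes. Within a class, one perturbation of the payoff row moves the residual at one end of every segment by the same amount and fixes it at the other end. A near miss without a hit is therefore unlikely, however many segments the class contains. Explicit flows on the space of games then restore the inequalities. See Appendix A.3. □

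An $\varepsilon$-well-supported equilibrium becomes exact after adding a bonus of at most $\varepsilon$ to each action. Theorem 3 thus also bounds how far approximate equilibria can extend the range of exact equilibrium payoffs.

### 4.2 A Polynomial Certifier

**Algorithm 1: BOX-CERTIFY**

**Input:** $m$, $\rho$, and $\gamma,\delta\in(0,1)$.

1. Set $R=4+\sqrt{2\log(8m^2/\delta)}$ and $\varepsilon=c_0\,\delta^3\rho^3\gamma^4/(R^6m^{15})$, where $c_0$ is a small absolute constant.
2. Sample each action pair $\lceil8\sigma^2\varepsilon^{-2}\log(4m^2/\delta)\rceil$ times. Let $\widehat G$ be the empirical game.
3. Let $\widehat{\mathcal I}_i(t)$ be the smallest closed interval containing $\mathcal I_i^{G'}(t)$ for all $G'$ within $\varepsilon/2$ of $\widehat G$.
4. Certify each $t$ with $\min\widehat{\mathcal I}_i(t)\ge\max\widehat{\mathcal I}_i(1-t_i,t_{-i})$ for both players.

**Theorem 4 (Polynomial Certification).** *BOX-CERTIFY takes $\widetilde O(m^2+\sigma^2m^{32}\rho^{-6}\gamma^{-8}\delta^{-6})$ samples and has two guarantees.*

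1. *For every fixed game, with probability at least $1-\delta$, every certified profile is selection-robust.*
2. *Under (SA4), with probability at least $1-2\delta$ over the game and the samples,*
$$\mathcal I_i^G(t)\subseteq\widehat{\mathcal I}_i(t)\subseteq\mathcal I_i^G(t)+[-\gamma,\gamma]\qquad\text{for all }i,t.$$
*On this event every profile with $\mu_G(t)\ge2\gamma$ is certified.*

*Proof Sketch.* For simultaneous payoffs, apply Theorem 3 on a grid of thresholds. For commitment payoffs, each follower action is either robustly inducible or robustly not inducible. Tilting the leader's matrix toward the follower's then shows that all nearly optimal commitments give the follower nearly the same payoff. See Appendix A.4. □

## 5 Scope

**Gaps and perturbation size.** Theorem 1 gives constant gaps at $\rho=1/m$, and gaps of order $1/m$ at constant $\rho$. It does not give constant gaps and constant $\rho$ together.

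**Selection.** Theorem 4 controls the payoff intervals. It does not predict the choice of an arbitrary selection rule inside them.

**Efficiency.** We have not optimized the exponents in Theorem 4. Its running time is not claimed to be polynomial, and computing extreme Nash payoffs is NP-hard in the worst case (Gilboa and Zemel, 1989).

## 6 Conclusion

Wedge gaps determine the cost of certification when Stage-2 payoffs can be observed. With base-game feedback, large gaps and unique equilibria still allow exponential cost, even when every nonzero payoff is random. Additive Gaussian noise on all entries makes the cost polynomial. The optimal polynomial, and an analogue of Theorem 3 for three or more players, remain open.

## A Full Proofs

### A.1 Proof of Theorem 1 (Exponential Lower Bound)

**The network.** The map
$$Z(z)=0.02+24z+48\sum_{k=1}^{24}(-1)^k(z-k/25)_+$$
has 25 linear pieces on $[0,1]$. Each has slope $\pm24$ and image $[0.02,0.98]$. List $25n+3$ units in this order:

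- unit $0$, with value $1$;
- unit $1$, with value $z_0=1/2$;
- for $r=1,\dots,n$, the 24 units $(z_{r-1}-k/25)_+$, followed by $z_r=(Z(z_{r-1}))_+$;
- an output unit $o$, with value $(1/2-z_n)_+$.

Each unit $i\ne0$ has the form $y_i=(\beta_i+\sum_{0<j<i}w_{ij}y_j)_+$. Define a lower triangular matrix $\bar C$ with unit diagonal by $\bar C_{i0}=1-\beta_i$ and $\bar C_{ij}=-w_{ij}$ for $0<j<i$. The network is the case $C=\bar C$ of the recursion
$$y_i=\frac1{C_{ii}}\Big(1-\sum_{j<i}C_{ij}y_j\Big)_+.\tag{1}$$

Now let $C$ be a relative perturbation of $\bar C$. The distinguished entry is $\theta=C_{10}$, which is uniform on an interval of length $\rho$. All layers have the same finite list of nominal coefficients. By continuity, a small absolute $\rho_0\le0.01$ therefore ensures the following.

- The value $z_0\in(0,1)$ is affine in $\theta$, with slope of magnitude at least $1/2$.
- We have $z_r=Z_r(z_{r-1})$, where $Z_r:[0,1]\to(0,1)$ does not depend on $\theta$. It has 25 linear pieces, each with slope of magnitude at least $20$ and image of length at least $0.9$.
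- We have $y_o>0$ exactly when $z_n<z^*$, for some $z^*\in[0.49,0.51]$ independent of $\theta$.

Each $z_r$ is piecewise linear in $\theta$ with nonzero slopes. Hence a parenthesis in (1) vanishes for only finitely many $\theta$, and we discard those values.

**The core game.** Both players' core actions are the units. Put $g=1/(2+6\rho m)$. Player 1's matrix is $A=-C/1000$. The nonzero entries of player 2's center are
$$\bar B_{jj}=1\quad(j\ne o),\qquad\bar B_{oo}=g/8,\qquad\bar B_{0j}=1-3\rho\quad(j\ne0,o).$$
After perturbation, $B_{0j}<B_{00}$ for all $j\ne0$.

Let $(p,q)$ be a Nash equilibrium of the core. A column $j$ with $p_j=0$ is not a best response. Indeed, if $p_0>0$ it earns less than column $0$. If $p_0=0$ it earns zero, while some column earns a positive payoff. Thus
$$\operatorname{supp}q\subseteq\operatorname{supp}p\subseteq\arg\min_i(Cq)_i.$$

Let $c$ be this minimum. The first unit $i$ in $\operatorname{supp}q$ gives $c=C_{ii}q_i>0$. So $y=q/c$ satisfies $Cy\ge\mathbf1$, with equality wherever $y_i>0$. These conditions are exactly (1), which determines $q$.

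No parenthesis in (1) vanishes, so the minimizing set is $S=\{i:y_i>0\}$. Hence $\operatorname{supp}p=S$. Player 2's indifference on $S$ now determines $p$, and gives
$$\frac1{N_2}=\frac1{B_{00}}+\sum_{j\in S\setminus\{0\}}\frac{1-B_{0j}/B_{00}}{B_{jj}}.$$
Each summand with $j\ne o$ lies in $(0,6\rho]$. The summand for $o$ is at least $4/g$. The core therefore has a unique equilibrium, and
$$N_2\le g/4\ \text{ if }y_o>0,\qquad g\le N_2\le1+\rho\ \text{ if }y_o=0.\tag{2}$$
Also $c\le1/y_0=C_{00}$, so $N_1=-c/1000\in[-0.002,0]$.

**The commitment actions.** Give each player three more actions $\mathsf P,\mathsf D,\mathsf Y$. Put $b_1=-1/2$ and $b_2=g/2$. Player $i$'s center payoffs are as follows, with her own action indexing rows.

| | core | $\mathsf P$ | $\mathsf D$ | $\mathsf Y$ |
|---|---|---|---|---|
| core | as above | $b_i$ | $b_i$ | $0$ |
| $\mathsf P$ | $-4$ | $-4$ | $-4$ | $2$ |
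| $\mathsf D$ | $-3$ | $-3$ | $-3$ | $4$ |
| $\mathsf Y$ | $-2$ | $b_i+\lvert b_i\rvert/2$ | $b_i-\lvert b_i\rvert/2$ | $-2$ |

After any allowed perturbation, $\mathsf D$ strictly dominates $\mathsf P$. Once $\mathsf P$ is removed for both players, every core action strictly dominates $\mathsf Y$. Once $\mathsf Y$ is removed, every core action strictly dominates $\mathsf D$. So the core equilibrium is the unique Nash equilibrium of the whole game.

A leader who commits to $\mathsf P$ induces $\mathsf Y$ and earns at least $2(1-\rho)$. Every response other than $\mathsf Y$ pays her at most $1+\rho$. Thus every SSE has response $\mathsf Y$.

Moving all her mass on core actions and on $\mathsf Y$ to $\mathsf P$ keeps $\mathsf Y$ a best response. If that mass is positive, it also raises her payoff. So she mixes only $\mathsf P$ and $\mathsf D$, and uses the largest weight on $\mathsf D$ that still induces $\mathsf Y$. This SSE is unique.

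Pure $\mathsf D$ does not induce $\mathsf Y$, so at the SSE the follower is indifferent between $\mathsf Y$ and a core action. Hence $|F_i-b_i|\le\rho|b_i|$. Together with (2), this gives
$$\ell_1,\ell_2\ge0.9,\qquad f_1\le-0.4,\qquad|f_2|\ge g/5,$$
with $f_2>0$ exactly when $y_o>0$.

Transparency is strictly dominant for player 1. The unique Stage-1 equilibrium is therefore $(1,0)$ if $z_n<z^*$, and $(1,1)$ otherwise. This proves part 1.

**Variation estimate.** Let $V(h)$ be the total variation on $\mathbb R$ of a density $h$. For an interval $I$, let $V_I(h)$ be the variation on its interior. The one-sided values of $h$ at the ends of $I$ sum to at most $V_I(h)+2\inf_Ih$. Hence
$$V(h\mathbf1_I)\le2V_I(h)+\frac2{|I|}\int_Ih.$$
An affine map divides the variation of a density by the magnitude of its slope. Summing over the pieces of $Z_r$ shows that, for $h$ supported in $[0,1]$, the image density has variation at most $V(h)/10+2/0.9$.

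Suppose $\theta$ has density $h$. Then the density of $z_0$ has variation at most $2V(h)$, and that of $z_n$ has variation at most $2\cdot10^{-n}V(h)+2.47$. A density is bounded by half its variation, and each side of $z^*$ in $[0,1]$ has length at most $0.51$. So each of the two possible answers has probability at most
$$0.63+10^{-n}V(h).\tag{3}$$

**The posterior.** Only samples of the distinguished entry are informative. Give the learner $T$ such samples in advance, and call them $Y$. Let $\pi$ be the prior density of $\theta$, and $\Lambda(Y\mid\theta)$ the likelihood. The posterior density $h_Y$ satisfies
$$\mathbb E\,V(h_Y)=\int V\big(\pi(\cdot)\Lambda(Y\mid\cdot)\big)\,dY\le V(\pi)+\mathbb E\,|\partial_\theta\log\Lambda(Y\mid\theta)|\le\frac2\rho+\frac{\sqrt T}{\sigma}.$$
Applying (3) to $h_Y$ and averaging proves part 2. Averaging over the other factors gives the statement under (SA3). □

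### A.2 Proof of Theorem 2 (Matching Upper Bound)

We first record a standard reduction to vertices, which is also used in Appendix A.3.

**Lemma 1.** *Suppose $(A,B)$ has a Nash equilibrium with payoffs in $H_1\times H_2$, where each $H_i$ is a closed half-line or $\mathbb R$. Then it has such an equilibrium $(p,q)$ given by vertices of the polyhedra*
$$\{(q,v):q\in\Delta,\ Aq\le v\mathbf1\},\qquad\{(p,v):p\in\Delta,\ B^\top p\le v\mathbf1\}.$$
*Moreover, there are sets $I,J$ with $|I|=|J|$ and*
$$\operatorname{supp}p\subseteq I\subseteq BR_1(q),\qquad\operatorname{supp}q\subseteq J\subseteq BR_2(p),$$
*where $BR_i$ denotes the set of pure best responses.*

*Proof.* For fixed $p$, the strategies forming an equilibrium with $p$ give a bounded face of the first polyhedron. Player 2's payoff is constant on this face. Choose a vertex of it with $v\in H_1$, and then repeat the argument for $p$.

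At vertices, $|\operatorname{supp}q|\le|BR_1(q)|$ and $|\operatorname{supp}p|\le|BR_2(p)|$. Each support also lies in its own player's best-response set. So both supports can be enlarged inside those sets to the larger of the two support sizes. □

**Breakpoints.** Fix all entries but one, denoted $\theta$. Consider the two polyhedra of Lemma 1 and the $2m$ polytopes of commitments that induce a given response. Together they have $2^{O(m)}$ bases.

The basis determinants, the slacks and payoffs of basic solutions, and the pairwise differences of those payoffs are $2^{O(m)}$ rational functions of $\theta$. Each has degree $O(m)$. Their signs are therefore constant between $K=2^{O(m)}$ breakpoints.

These signs determine which basic solutions are feasible, which form Nash equilibria or SSEs, and how their payoffs are ordered. Every endpoint of every $\mathcal I_i^G(t)$ is attained at basic solutions, by Lemma 1 and linear programming. So the set of selection-robust profiles is also constant between breakpoints.

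**Hybrid argument.** Sample each action pair $k$ times. Output the answer for the game in which each unknown entry is replaced by its empirical mean.

Make these replacements one at a time. The entry being replaced is independent of all other current entries and of its own error $e$. The answer changes only if a breakpoint lies within $|e|$ of that entry. This has probability at most $2K\phi\,\mathbb E|e|\le2K\phi\sigma/\sqrt k$.

The total error probability is at most $4m^2K\phi\sigma/\sqrt k$. Choosing $k$ to make this at most $\delta$ proves the theorem. □

### A.3 Proof of Theorem 3 (Nash Isolation)

We work under (SA4). All events below are semialgebraic, hence measurable.

**Two probability bounds.** Suppose every line $\{a+su:s\in\mathbb R\}$ in a fixed direction $u$ meets an event $D$ in a set of parameters of measure at most $\lambda$. Conditioning on the component orthogonal to $u$ gives
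$$\Pr[D]\le\lambda\|u\|_2/\rho.\tag{4}$$

More generally, let $\Phi_s$ be the flow of an affine vector field $\Xi$, and let $\varphi$ be the density of $A$. If every orbit spends time at most $\lambda$ in $D$, then
$$\Pr[D]\le\lambda\int|\operatorname{div}(\varphi\Xi)|.\tag{5}$$

To prove (5), put $\varphi_s(a)=\varphi(\Phi_sa)\det\nabla\Phi_s$. For every $s$ we have $\Pr[D]=\int\mathbf1_D(\Phi_sa)\varphi_s(a)\,da$. Averaging over $s\in[0,M]$ gives
$$\Pr[D]\le\frac\lambda M\int\max_{0\le s\le M}\varphi_s(a)\,da\le\frac\lambda M\Big(1+M\int|\operatorname{div}(\varphi\Xi)|\Big).$$
The last step uses $\int|\partial_s\varphi_s|=\int|\operatorname{div}(\varphi\Xi)|$. Now let $M\to\infty$.

**One player's system.** A *pattern* is a pair $(I,J)$ of nonempty row and column sets with $|I|=|J|$. Let $H$ be a closed half-line or $\mathbb R$. An *$\varepsilon$-solution* of the pattern for $(A,H)$ is a pair $(q,v)$ with $q\in\Delta$ supported in $J$, $v\in H$, and
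$$|(Aq)_i-v|\le\varepsilon\quad(i\in I),\qquad(Aq)_i\le v+\varepsilon\quad(i\notin I).$$

**Lemma 2.** *Fix any family $\mathcal F$ of patterns. The probability that $\|A\|_\infty\le R$, some pattern in $\mathcal F$ has an $\varepsilon$-solution, and no pattern in $\mathcal F$ has a $0$-solution, is $O(Rm^5\varepsilon^{1/3}/\rho)$.*

*Proof.* Put $\eta=\varepsilon^{1/3}$ and $\lambda_h=\varepsilon+2hRm\eta$ for $h=0,\dots,m$. Then $\lambda_m\le3Rm^2\eta$. We may assume $m\lambda_m\le1$, since otherwise the bound is trivial.

Let $E_h$ be the event that there exist $(I,J)\in\mathcal F$, a real vector $q$ supported in $J$ with $\sum_jq_j=1$, and a number $v$, such that:

- **(a)** $q_j\ge-\lambda_h$ for all $j$; $(Aq)_i\le v+\lambda_h$ for all $i\notin I$; and $\operatorname{dist}(v,H)\le\lambda_h$.
- **(b)** $|(Aq)_i-v|\le\varepsilon$ for all $i\in I$, and $(Aq)_i=v$ for all $i\in I$ with $i\le h$.

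Every such $q$ has coordinates in $[-1,2]$. An $\varepsilon$-solution witnesses $E_0$.

**Step 1: Making the equations exact.** Fix $h\ge1$ and condition on every row except row $h$. Let $X$ be the set of pairs $(q,v)$ that, for some pattern in $\mathcal F$ with $h\in I$, meet all requirements of $E_h$ except the one on row $h$. The set $X$ does not depend on row $h$. If the residual $r(q,v)=(Aq)_h-v$ vanishes anywhere on $X$, then $E_h$ holds.

Call a segment contained in $X$ a *$(j,k)$-segment* if its endpoints have $q_j=k\eta$ and $q_j=(k+1)\eta$, where $k$ is an integer.

Suppose $\|A\|_\infty\le R$ and $E_{h-1}\setminus E_h$ occurs, with witness $(I,J,q,v)$. Then $h\in I$, or the same witness would serve for $E_h$. Also $|I|\ge2$, since otherwise replacing $v$ by $(Aq)_h$ would give a witness for $E_h$.

Consider the $|I|$ homogeneous equations
$$\sum_{j\in J}d_j=0,\qquad(Ad)_i=e\quad(i\in I\setminus\{h\})$$
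in the $|J|+1$ unknowns $(d,e)$, with $d$ supported in $J$. They have a nonzero solution, and $d\ne0$ because $|I|\ge2$. Scale it so that $d_j=\|d\|_\infty=1$ for some $j$. Then $|e|\le Rm$.

Moving from $(q,v)$ by $s(d,e)$ with $|s|\le\eta$ preserves the residuals of all rows in $I\setminus\{h\}$. It worsens each condition in (a) by at most $2Rm\eta$. So $(q,v)$ lies on a $(j,k)$-segment, for one of at most $5/\eta$ values of $k$, with both endpoint coordinates in $[-2,3]$.

The residual $r$ is affine and nonzero on this segment, and $|r(q,v)|\le\varepsilon$. Hence $|r|\le\varepsilon$ at one of its ends. Thus, for some $j$, some $k$, and some choice of left or right end, the following event occurs:

> No $(j,k)$-segment contains a zero of $r$, but some $(j,k)$-segment has $|r|\le\varepsilon$ at the chosen end.

Fix $j$, $k$ and the end. Let $c$ be the value of $q_j$ at the *other* end, which is the same for all $(j,k)$-segments. Add $s(\mathbf e_j-c\mathbf1)$ to row $h$, where $\mathbf e_j$ is the $j$th unit vector. This changes $r(q,v)$ by $s(q_j-c)$. On every $(j,k)$-segment, the residual at the other end is therefore fixed, while the residual at the chosen end moves at speed $\eta$.

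For a single segment, the values of $s$ for which it contains no zero form an open half-line or the empty set. The intersection of these sets over all $(j,k)$-segments is an interval. The displayed event requires $s$ to lie in this interval and within $\varepsilon/\eta$ of its complement. Such $s$ have measure at most $2\varepsilon/\eta$.

Since $\|\mathbf e_j-c\mathbf1\|_2\le4\sqrt m$, bound (4) gives probability at most $8\sqrt m\,\varepsilon/(\eta\rho)$. Summing over $h$, $j$, $k$ and the two ends,
$$\Pr\big[\|A\|_\infty\le R,\ E_0\setminus E_m\big]\le\frac{80m^{5/2}\varepsilon}{\eta^2\rho}=\frac{80m^{5/2}\eta}{\rho}.\tag{6}$$

**Step 2: Making the inequalities exact.** Starting from $E_m$, remove the tolerance $\lambda=\lambda_m$ from the at most $2m+1$ conditions in (a), one at a time. The final event is the existence of a $0$-solution.

Consider one removal. Let $D$ be the event that a witness exists before it but not after it. On $D$, every witness violates the condition being tightened. We use a flow that depends only on that condition.

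- *The condition $q_j\ge0$.* A violating witness has $j\in J$. With $A_j$ the $j$th column of $A$, set
$$\Phi_sA=e^sA-(e^s-1)A_j\mathbf1^\top,\qquad q^s=e^{-s}q+(1-e^{-s})\mathbf e_j.$$
Then $(\Phi_sA)q^s=Aq$, and $q^s_j\ge0$ for $s\ge\lambda$. The other coordinates are multiplied by $e^{-s}$ and keep their lower bounds.
- *The condition $(Aq)_i\le v$.* A violating witness has $i\notin I$. Let $\Phi_s$ subtract $s$ from every entry of row $i$.
- *The condition $v\in H$.* Let $\Phi_s$ add $s$ to every entry if $H$ is unbounded above, and subtract $s$ otherwise. Move $v$ by the same amount.

In each case, for all $s\ge\lambda$, the transported witness satisfies the tightened condition and all the other current conditions. Hence $A\in D$ implies $\Phi_sA\notin D$ for all $s\ge\lambda$. Every orbit therefore spends time at most $\lambda$ in $D$.

Write $A=\bar A+\rho W$. Each of the three vector fields has $|\operatorname{div}\Xi|\le m^2$, and each entry of $\Xi(A)$ has second moment $O(1)$. Hence
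$$\int|\operatorname{div}(\varphi\Xi)|\le m^2+\mathbb E|\langle W,\Xi(A)\rangle|/\rho=O(m^2/\rho).$$
By (5), all removals together lose probability $O(m^3\lambda/\rho)=O(Rm^5\eta/\rho)$. Adding (6) proves the lemma. □

**Combining the players.** Suppose $\|G\|_\infty\le R$, and a game within $\varepsilon$ of $G$ has an equilibrium with payoffs in $H_1\times H_2$. Apply Lemma 1 to that game. It gives a pattern $(I,J)$ with an $\varepsilon$-solution for $(A,H_1)$, such that $(J,I)$ has an $\varepsilon$-solution for $(B^\top,H_2)$.

Condition on $B$. Apply Lemma 2 to $A$, with the family of all patterns whose transposes have an $\varepsilon$-solution for $(B^\top,H_2)$. Outside the exceptional event, one of these patterns has a $0$-solution for $(A,H_1)$.

Separately, condition on $A$. Apply Lemma 2 to $B^\top$, with the family of transposes of all patterns that have a $0$-solution for $(A,H_1)$.

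Outside both exceptional events, a single pattern has $0$-solutions for both players. These form a Nash equilibrium of $G$ with payoffs in $H_1\times H_2$. □

### A.4 Proof of Theorem 4 (Polynomial Certification)

**Sampling and soundness.** By the Gaussian tail bound, $\|\widehat G-G\|_\infty\le\varepsilon/2$ with probability at least $1-\delta$. On this event $\mathcal I_i^G(t)\subseteq\widehat{\mathcal I}_i(t)$, which proves part 1.

On the same event, every game considered by the algorithm is within $\varepsilon$ of $G$. Call such games *nearby*. For part 2 it suffices to show that, with probability at least $1-\delta$ under (SA4),
$$\mathcal I_i^{G'}(t)\subseteq\mathcal I_i^G(t)+[-\gamma,\gamma]\qquad\text{for all nearby }G'\text{ and all }i,t.\tag{7}$$
We have $\Pr[\|G\|_\infty>R]\le\delta/2$. All failure events below are intersected with $\|G\|_\infty\le R$.

**Simultaneous payoffs.** Suppose (7) fails at a simultaneous profile. Then some closed half-line with endpoint in $\gamma\mathbb Z\cap[-R-2,R+2]$ contains player $i$'s payoff in an equilibrium of $G'$, but in no equilibrium of $G$. By Theorem 3 and a union bound, this has probability
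$$O\big(R^2m^5\varepsilon^{1/3}/(\gamma\rho)\big).\tag{8}$$

**Leader payoffs.** Let player 1 lead; the other case is symmetric. Put
$$\kappa_j=\max_{x\in\Delta}\min_{k\ne j}x^\top(B_j-B_k).$$
Adding $s$ to every entry of column $j$ adds $s$ to $\kappa_j$. By (4), we may assume that $|\kappa_j|>\sqrt\varepsilon$ for all $j$, at a cost in probability of $2m^{3/2}\sqrt\varepsilon/\rho$.

Let $(x,j)$ be feasible in some nearby game. Then $x^\top(B_j-B_k)\ge-2\varepsilon$ for all $k$, so $\kappa_j>\sqrt\varepsilon$. Mix $x$ with a maximizer defining $\kappa_j$, giving the maximizer weight $4\sqrt\varepsilon$. The result $\tilde x$ satisfies $\tilde x^\top(B_j-B_k)\ge2\varepsilon$ for $k\ne j$. So $(\tilde x,j)$ is feasible in every nearby game.

Each player's payoff at $(x,j)$ in one nearby game and at $(\tilde x,j)$ in another differ by at most $\zeta=10R\sqrt\varepsilon\le\gamma/4$. Hence the leader values of any two nearby games differ by at most $\zeta$. This proves (7) for the leader.

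**Follower payoffs.** By the preceding step, every SSE of $G'$ yields a feasible outcome of $G$ that is $2\zeta$-optimal for the leader and whose follower payoff differs by at most $\zeta$.

Suppose (7) fails for the follower. Then $G$ has two $2\zeta$-optimal feasible outcomes whose follower payoffs differ by more than $3\gamma/4$. For one of $O(R/\gamma)$ values $\tau\in(\gamma/4)\mathbb Z$, one of these payoffs is at most $\tau$ and the other is at least $\tau+\gamma/4$.

Condition on $B$, which fixes the feasible outcomes and their follower payoffs. Let $M^-$ and $M^+$ be the best leader payoffs among feasible outcomes with follower payoff at most $\tau$ and at least $\tau+\gamma/4$, respectively. Failure at $\tau$ requires both sets to be nonempty and $|M^+-M^-|\le2\zeta$.

Along the line $A+sB$, the difference $M^+-M^-$ increases at rate at least $\gamma/4$. So the failing values of $s$ have measure at most $16\zeta/\gamma$. The Euclidean norm of the entries of $B$ is at most $Rm$. By (4) and a union bound over $\tau$, all failures at asymmetric profiles have total probability
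$$O\big(R^3m^{3/2}\sqrt\varepsilon/(\gamma^2\rho)\big).\tag{9}$$

For the $\varepsilon$ of Algorithm 1 and sufficiently small $c_0$, the bounds (8) and (9) sum to at most $\delta/2$. This proves (7). The sample bound follows from step 2 of the algorithm. □
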